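\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,cite}

\newcommand{\Om}{{\bm \Omega}}
\newcommand{\Oh}{\hat{\bm \Omega}}
\newcommand{\Sg}{{\bm \Sigma}}
\newcommand{\Sh}{\hat{\bm \Sigma}}
\newcommand{\De}{{\bm \Delta}}
\newcommand{\La}{{\bm \Lambda}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of Consistency for Log-Sum Penalized Graph Learning Under Total Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider estimation of a sparse Gaussian precision matrix with non-positive off-diagonal elements by log-sum penalized likelihood. Tugnait (2021) showed that, with $p$ nodes, $s$ edges and $n$ samples, some local minimizer has Frobenius error at most an explicit multiple of $\sqrt{(p+s)\ln(p)/n}$. A short, self-contained proof of this theorem is given, with a smaller constant. The cost is differentiated once, along the segment from the estimate to the true matrix. An exact matrix identity bounds one side of the resulting inequality, and the sign constraint removes all absent edges from the other. Neither the likelihood nor the penalty is expanded. A sparsistency result follows from the same identity. We also show by example that a ``max'' in the original sample size condition must be read as ``min,'' which is how the original proof uses it.
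\end{abstract}

\section{Introduction} \label{intro}

In a Gaussian graphical model, the edges of the graph are the nonzero off-diagonal elements of the precision matrix $\Om$. A standard way to learn a sparse graph is therefore to penalize these elements in the log-likelihood \cite{Rothman2008, Lam2009, Ravikumar2011, Loh2015}. If the elements are also constrained to be non-positive, the model is totally positive, and they can be read as the negated edge weights of a graph Laplacian \cite{Slawski2015, Egilmez2017, Soloff2020}.

Tugnait \cite{Tugnait2021} combined this constraint with the nonconvex log-sum penalty (LSP) of \cite{Candes2008}. The main theorem of that paper, \cite[Theorem 1]{Tugnait2021}, is a finite-sample error bound for a local minimizer. Its proof compares the cost at the true matrix with the cost on a surrounding sphere. For this it uses a second-order expansion of the log-determinant, an eigenvalue bound for an integral of Kronecker products, an expansion of the penalty on the edges, and a separate lower bound for the penalty off the edges.

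\subsection{Our Contributions}
We prove \cite[Theorem 1]{Tugnait2021} without any of these four steps. The argument is a single first-order inequality, (\ref{basic}) below, followed by one estimate for each of its sides. The tail bound for the sample covariance is also proved, in a few lines, so the proof relies on no outside lemma. The range of the regularization parameter and the probability are those of \cite{Tugnait2021}, and the error constant is smaller by a factor of more than $\sqrt{2}$.

One misprint in the statement has to be corrected, since the theorem is false as printed (Remark 1). As a by-product we obtain the companion sparsistency result, whose hypothesis also needs an amendment (Remark 2).

\subsection{Outline and Notation}
Sec.\ \ref{PFRW} defines the estimator and compares our argument with earlier ones. The results are stated in Sec.\ \ref{ThA}. The whole proof of the main theorem is in Appendix \ref{proof1}. Appendices \ref{proof2} and \ref{example}, which it does not use, contain the proof of sparsistency and the example for Remark 1.

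For a symmetric matrix ${\bm A}$, the determinant, trace and extreme eigenvalues are $|{\bm A}|$, $\tr({\bm A})$, $\phi_{\min}({\bm A})$ and $\phi_{\max}({\bm A})$. The operator and Frobenius norms are $\|{\bm A}\|$ and $\|{\bm A}\|_F$. We write ${\bm A} \succ {\bm B}$ (${\bm A} \succeq {\bm B}$) if ${\bm A}-{\bm B}$ is positive definite (semi-definite), and $y_n = {\cal O}_P(x_n)$ if $y_n/x_n$ is bounded in probability.

\section{Problem Formulation and Related Work} \label{PFRW}
This section recalls the setting of \cite{Tugnait2021} and identifies the sources of the ideas we use.

\subsection{Penalized Likelihood Under Total Positivity}
For $p \ge 2$, define the convex set
\[
 {\cal M}_p = \big\{ \Om \in \mathbb{R}^{p \times p} : \Om = \Om^\top \succ {\bm 0}, \ \Omega_{ij} \le 0 \mbox{ for } i \ne j \big\} .
\]
The data ${\bm x}(1), \ldots, {\bm x}(n)$ are i.i.d.\ ${\cal N}({\bm 0}, \Sg_0)$ with $\Om_0 = \Sg_0^{-1} \in {\cal M}_p$, and $\Sh = \frac{1}{n}\sum_{t=1}^n {\bm x}(t){\bm x}^\top(t)$. Given $\lambda, \epsilon > 0$, the cost is
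\begin{equation} \label{cost}
 f_{LSP}(\Om) = \tr(\Om \Sh) - \ln |\Om| + \lambda \sum_{i \ne j} \ln\Big(1 + \frac{|\Omega_{ij}|}{\epsilon}\Big) .
\end{equation}
``Local minimizer'' always means a local minimizer of $f_{LSP}$ on ${\cal M}_p$. The true edge set is ${\cal E}_0 = \{\{i,j\} : i \ne j, \ \Omega_{0ij} \ne 0\}$. We call $(i,j)$ a {\it non-edge} if $i \ne j$ and $\Omega_{0ij}=0$.

\subsection{Related work and comparisons}
Frobenius error bounds of this kind have been obtained in two ways. The first compares values of the cost on a sphere. It was used for the lasso penalty by Rothman et al.\ \cite{Rothman2008}, and for nonconvex penalties in \cite{Lam2009}, in \cite{Tugnait2021}, and in the later multi-attribute analysis \cite{Tugnait2025}. From this line of work we keep the principle that the penalty should dominate the sampling error on non-edges, with the Cauchy--Schwarz inequality applied to the other elements.

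The second way, which we follow, starts from first-order optimality. Loh and Wainwright \cite{Loh2015} bound the error of all stationary points for a large class of losses and penalties. Their route goes through a side constraint, weak convexity of the penalty, and a two-regime restricted strong convexity condition that is checked from the Hessian. Sun et al.\ \cite{Sun2017} treat reweighted lasso steps. They obtain curvature from the mean value theorem and localize with an auxiliary intermediate estimator. Reweighted steps under total positivity are analyzed in \cite{Ying2023}, assuming a minimum edge strength. Our proof needs no Hessian, weak convexity, auxiliary estimator or assumption on edge strength.

The closest argument is that of Soloff, Guntuboyina and Jordan \cite[Sec.\ 5.1]{Soloff2020} for the unpenalized estimator. Their basic inequality is the case $\lambda=0$ of (\ref{basic}). Its left side is a multiple of the symmetrized Stein loss, which they note is comparable to the squared Frobenius error when the spectra are bounded. They do not use sparsity. The fact that a sign constraint removes the absolute values from a penalty is used for computation in \cite{Egilmez2017, Ying2023}. Thus the ingredients are known. Our contribution is to observe that, once the slope of the penalty is inserted in the basic inequality, they give the theorem of \cite{Tugnait2021} directly, constants included.

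\section{Theoretical Analysis} \label{ThA}
We let $p=p_n$ and $\lambda = \lambda_n$ vary with $n$, and make the two assumptions of \cite{Tugnait2021}.
\begin{itemize}
\setlength{\itemindent}{0.2in}
\item[(A1)] The set ${\cal E}_0$ has at most $s_{n0}$ elements, where $s_{n0}>0$.
\item[(A2)] For constants $\beta_{\min}$, $\beta_{\max}$ independent of $n$,
\[
 0 < \beta_{\min} \le \phi_{\min}(\Sg_0) \le \phi_{\max}(\Sg_0) \le \beta_{\max} < \infty .
\]
\end{itemize}
In (A1) each edge is counted once. The results hold a fortiori if $(i,j)$ and $(j,i)$ are counted separately.

{\it Theorem 1 (Consistency)}: Assume (A1)--(A2). Fix $\tau > 2$, $\delta_1 \in (0,1)$, $\delta_2 > 0$ and $C_1 > 1$. Put $C_2 = 1+C_1$ and
\begin{align}
 C_0 &= 40 \max_k (\Sigma_{0kk}) \sqrt{2(\tau + \ln(4)/\ln(p_n))} , \\
 M &= (1+\delta_1)^2 (2C_2+\delta_2) C_0/\beta_{\min}^2 , \label{defM} \\
 r_n &= \sqrt{(p_n+s_{n0})\ln(p_n)/n} , \\
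 N_1 &= 2(\ln(4) + \tau \ln(p_n)) , \\
 \rho &= \min\{ \epsilon(C_1-1), \ \delta_1/\beta_{\min} \} . \label{defrho}
\end{align}
Choose $\lambda_n$ so that
\begin{equation} \label{lam}
 C_1 C_0 \sqrt{\frac{\ln(p_n)}{n}} \le \frac{\lambda_n}{\epsilon} \le C_1 C_0 \sqrt{\Big(1+\frac{p_n}{s_{n0}}\Big)\frac{\ln(p_n)}{n}} .
\end{equation}
If
\begin{equation} \label{size}
 n > N_1 \quad \mbox{and} \quad M r_n \le \rho ,
\end{equation}
then, with probability greater than $1 - 1/p_n^{\tau-2}$, some local minimizer $\Oh_\lambda$ satisfies
\begin{equation} \label{main}
 \|\Oh_\lambda - \Om_0\|_F \le \frac{\sqrt{2}\,(1+\delta_1) C_2 C_0}{\beta_{\min}^2}\, r_n < M r_n .
\end{equation}
If $r_n = o(1)$, then (\ref{size}) holds for all large $n$, and $\|\Oh_\lambda - \Om_0\|_F = {\cal O}_P(r_n)$. $\quad \bullet$

The estimate $\Oh_\lambda$ is any minimizer of $f_{LSP}$ among the matrices in ${\cal M}_p$ within Frobenius distance $\rho$ of $\Om_0$. The next result says when it has no false edges.

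{\it Theorem 2 (Sparsistency)}: In the setting of Theorem 1 with $r_n=o(1)$, suppose that $\|\Oh_\lambda - \Om_0\| = {\cal O}_P(\eta_n)$ and $\sqrt{\ln(p_n)/n} + \eta_n = o(\lambda_n)$. Then the probability that $\Oh_\lambda$ vanishes on every non-edge tends to one. $\quad \bullet$

{\it Remark 1}: In \cite{Tugnait2021} the second condition in (\ref{size}) appears as $n > N_2$, where $N_2$ is the sample size from which $M r_n \le \rho$ holds, except that the minimum in (\ref{defrho}) is printed as a maximum. The proof given there uses both $M r_n \le \epsilon(C_1-1)$ and $M r_n \le \delta_1/\beta_{\min}$, which is exactly our condition. The later \cite[Theorem 1]{Tugnait2025} also imposes both types of bound. The correction is unavoidable: Appendix \ref{example} shows that the statement with the maximum is false.

{\it Remark 2}: The hypothesis of \cite[Theorem 2]{Tugnait2021} has ${\cal O}(\lambda_n)$ in place of $o(\lambda_n)$, which is not enough in general. Take $p_n=2$, $\Sg_0={\bm I}$, $s_{n0}=1$, $\eta_n=r_n$ and $\lambda_n/\epsilon = c/\sqrt{n}$ with $c=C_1C_0\sqrt{\ln 2}$, so that this weaker hypothesis holds. At a diagonal local minimizer, decreasing $\Omega_{12}$ cannot lower the cost, whence $\hat{\Sigma}_{12} \le c/\sqrt{n}$. By the central limit theorem, the probability of this event has a limit less than one.

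\section{Conclusions}
The consistency theorem for log-sum penalized likelihood under total positivity was derived from one directional derivative and the identity $\Sg_0 - \Om^{-1} = \Sg_0(\Om-\Om_0)\Om^{-1}$. Nonconvexity of the penalty causes no extra work, because only an upper and a lower bound on its slope are used. As in \cite{Tugnait2021}, the result concerns a local minimizer and requires $\Om_0 \succ {\bm 0}$.

\appendices

\section{Proof of Theorem 1} \label{proof1}
In the appendices we write $p, s, \lambda, f, \Oh$ for $p_n$, $s_{n0}$, $\lambda_n$, $f_{LSP}$, $\Oh_\lambda$, and set
\[
 {\bm E} = \Sh - \Sg_0, \quad \sigma = \max_k \Sigma_{0kk}, \quad a = C_0\sqrt{\ln(p)/n} .
\]
Note that $a = 40\sigma\sqrt{N_1/n}$. The following bound is standard (cf.\ \cite[Lemma 1]{Ravikumar2011}); we prove it by Chernoff's method.

{\it Lemma 1}: If $n > N_1$, then $\max_{i,j}|E_{ij}| \le a$ with probability greater than $1-1/p^{\tau-2}$. $\quad \bullet$

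{\it Proof}. Let $q = \sqrt{N_1/n} < 1$ and $z = \pm x_i x_j/(4\sigma)$, where ${\bm x} \sim {\cal N}({\bm 0},\Sg_0)$. Since $|x_ix_j| \le (x_i^2+x_j^2)/2$, convexity gives $\mathbb{E}e^{|z|} \le \max_k \mathbb{E}e^{x_k^2/(4\sigma)} = \sqrt{2}$. The exponential series gives $e^{qz} \le 1+qz+q^2e^{|z|}$, so $\mathbb{E}e^{qz} \le e^{q\mathbb{E}z+2q^2}$. By independence and Markov's inequality,
\[
 P\Big( \frac{\pm E_{ij}}{4\sigma} > 10 q \Big) \le e^{2nq^2-10nq^2} \le e^{-N_1/2} = \frac{1}{4p^\tau} .
\]
Sum over the $2p^2$ choices of $i$, $j$ and the sign. $\quad \blacksquare$

{\it Proof of Theorem 1}. The set ${\cal B} = \{\Om \in {\cal M}_p : \|\Om-\Om_0\|_F \le \rho\}$ is convex and bounded. Its closure adds only singular matrices, at which $f$ tends to $+\infty$. Hence $f$ has a minimizer $\Oh$ on ${\cal B}$. Put $\De = \Oh-\Om_0$.

On ${\cal M}_p$ we may replace $|\Omega_{ij}|$ in (\ref{cost}) by $-\Omega_{ij}$. This makes $f$ smooth, with gradient
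\begin{equation} \label{grad}
 \nabla f(\Oh) = \Sh - \Oh^{-1} - \La = \Sg_0\De\Oh^{-1} + {\bm E} - \La ,
\end{equation}
where $\Lambda_{ii}=0$ and $\Lambda_{ij} = \lambda/(\epsilon+|\hat{\Omega}_{ij}|)$ for $i \ne j$. Moving from $\Oh$ toward $\Om_0$ cannot decrease $f$, so $\tr(\nabla f(\Oh)\De) \le 0$. That is,
\begin{equation} \label{basic}
 \tr\big(\Sg_0\De\Oh^{-1}\De\big) \le \sum_{i,j} (\Lambda_{ij}-E_{ij})\Delta_{ij} .
\end{equation}

On the left, $\Sg_0 \succeq \beta_{\min}{\bm I}$, $\De\Oh^{-1}\De \succeq \De^2/\|\Oh\|$, and $\|\Oh\| \le \|\Om_0\|+\rho \le (1+\delta_1)/\beta_{\min}$. Therefore
\begin{equation} \label{lower}
 \tr\big(\Sg_0\De\Oh^{-1}\De\big) \ge \frac{\beta_{\min}^2}{1+\delta_1}\,\|\De\|_F^2 .
\end{equation}

On the right, assume the event of Lemma 1. Every non-edge contributes a non-positive term, because there $-\rho \le \Delta_{ij} = \hat{\Omega}_{ij} \le 0$ and, by (\ref{defrho}) and (\ref{lam}),
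\begin{equation} \label{slope}
 \Lambda_{ij} \ge \lambda/(\epsilon C_1) \ge a \ge E_{ij} .
\end{equation}
At most $p+2s$ terms remain, of which at most $2s$ are off-diagonal. Since $0 \le \Lambda_{ij} \le \lambda/\epsilon$, the Cauchy--Schwarz inequality and (\ref{lam}) bound their sum by
\begin{equation} \label{upper}
 \Big( a\sqrt{p+2s} + \frac{\lambda}{\epsilon}\sqrt{2s} \Big)\|\De\|_F \le \sqrt{2}\, C_2C_0 r_n \|\De\|_F .
\end{equation}

Comparing (\ref{lower}) with (\ref{upper}) gives (\ref{main}). By (\ref{size}) we then have $\|\De\|_F < \rho$, so ${\cal B}$ is a neighborhood of $\Oh$ in ${\cal M}_p$, and $\Oh$ is a local minimizer.

Finally, let $r_n = o(1)$. Then $N_1/n \to 0$, and $M$ is bounded because $\sigma \le \beta_{\max}$. So (\ref{size}) holds for large $n$, and the ${\cal O}_P$ statement follows from (\ref{main}) if $p_n \to \infty$. By passing to subsequences, it remains to treat bounded $p_n$. In that case $\|{\bm E}\|_F = {\cal O}_P(n^{-1/2})$ by Chebyshev's inequality. For every sample, $\Lambda_{ij}\Delta_{ij} \le 0$ on non-edges, so the right side of (\ref{basic}) is at most $(\|{\bm E}\|_F + \sqrt{2}\,C_1C_0r_n)\|\De\|_F$. With (\ref{lower}) this gives $\|\De\|_F = {\cal O}_P(r_n)$. $\quad \blacksquare$

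\section{Proof of Theorem 2} \label{proof2}
As in \cite{Lam2009, Tugnait2021}, we compare the slope of the penalty with that of the likelihood. By Theorem 1, $\|\De\|_F < \min\{\rho, 1/(2\beta_{\max})\}$ with probability tending to one. On this event $\Oh$ is a local minimizer and $\|\Oh^{-1}\| \le 2\beta_{\max}$. If $\hat{\Omega}_{ij}<0$ on a non-edge, then element $(i,j)$ of (\ref{grad}) vanishes. The first inequality of (\ref{slope}) now yields
\[
 \frac{\lambda}{\epsilon C_1} \le \Lambda_{ij} \le \max_{k,l}|E_{kl}| + 2\beta_{\max}^2\|\De\| .
\]
The right side does not depend on $(i,j)$. It is ${\cal O}_P(\sqrt{\ln(p)/n}+\eta_n)$, since Lemma 1 holds for every $\tau>2$. By hypothesis, the probability that it reaches $\lambda/(\epsilon C_1)$ tends to zero. $\quad \blacksquare$

\section{Example for Remark 1} \label{example}
We show that the error bound $Mr_n$ can fail if the minimum in (\ref{defrho}) is replaced by a maximum. The true graph will be a binary tree whose root has a large variance, and the estimated graph will be a star. Related failures of the graphical lasso, for edge recovery, are studied in \cite{Heinavaara2016}.

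{\it The model}. Let $d$ be a large integer, $p=2^d-1$ and $K=20d$. With $z_1,\ldots,z_p$ i.i.d.\ ${\cal N}(0,1)$, define $y_1=z_1$ and $y_j = y_{\lfloor j/2\rfloor}+z_j$ for $j \ge 2$. Put $x_1=Ky_1$ and $x_j=y_j$ for $j \ge 2$. Then
\[
 \Sigma_{011}=K^2, \quad \Sigma_{01j}=K, \quad \Sigma_{0ij} \le d \qquad (i,j \ge 2).
\]
The precision matrix of ${\bm y}$ is the Laplacian of the tree with $1$ added to element $(1,1)$. Dividing its first row and column by $K$ gives $\Om_0$. Thus $\Om_0 \in {\cal M}_p$, its off-diagonal elements lie in $[-1,0]$, and its absolute row sums are at most $6$. We may take $\beta_{\min}=1/6$ and $s=p-1$. The model does not vary with $n$, so $r_n$ decreases to zero.

Choose $\tau=3$, $C_1=4$, $\delta_1=1/2$, $\delta_2=1$, $\epsilon = Mr_1+2$ and $\lambda/\epsilon=4a$. Then (\ref{lam}) and $Mr_n \le \epsilon(C_1-1)$ hold for every $n$. Since $a = 40K^2\sqrt{N_1/n}$, we can fix $n>N_1$ with $d \le a \le 2d$. All hypotheses of the statement with the maximum are now met.

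{\it The contradiction}. On the event of Lemma 1, suppose that a local minimizer satisfies $\|\Oh-\Om_0\|_F \le Mr_n$. For $i \ne j$ we have $|\hat{\Omega}_{ij}|<\epsilon$, so $2a < \Lambda_{ij} \le 4a$. Let ${\bm \Gamma}=\Oh^{-1}$. By (\ref{grad}), local minimality gives
\[
 \Gamma_{ii}=\hat{\Sigma}_{ii}, \qquad \Gamma_{ij} \ge \hat{\Sigma}_{ij}-\Lambda_{ij} \quad (i \ne j),
\]
with equality whenever $\hat{\Omega}_{ij}<0$. In particular,
\[
 \Gamma_{11} \le 2K^2, \quad \Gamma_{jj} \le 3d, \quad \Gamma_{1j} \ge K-5a \ge K/2 \quad (j \ge 2).
\]
The inverse of a matrix in ${\cal M}_p$ has non-negative elements \cite[Ch.\ 6]{Berman1994}. For distinct $i,j \ge 2$, however, $\hat{\Sigma}_{ij}-\Lambda_{ij} < d-a \le 0$. Hence $\hat{\Omega}_{ij}=0$ for all such pairs.

Elements $(j,j)$, $(j,1)$ and $(1,1)$ of $\Oh{\bm \Gamma}={\bm I}$ now give, for $j \ge 2$,
\begin{gather*}
 \hat{\Omega}_{jj}\Gamma_{jj} \ge 1, \qquad |\hat{\Omega}_{1j}|\,\Gamma_{11} = \hat{\Omega}_{jj}\Gamma_{1j}, \\
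 \hat{\Omega}_{11}\Gamma_{11} = 1+\sum_{j \ge 2}|\hat{\Omega}_{1j}|\,\Gamma_{1j} .
\end{gather*}
It follows that
\[
 \hat{\Omega}_{11} \ge \sum_{j \ge 2}\frac{\Gamma_{1j}^2}{\Gamma_{jj}\Gamma_{11}^2} \ge \frac{p-1}{48\,dK^2} ,
\]
which is of order $2^d/d^3$. On the other hand, $M/C_0$ is a numerical constant by (\ref{defM}), so
\[
 \hat{\Omega}_{11} \le 6+Mr_n = 6+\frac{M}{C_0}\,a\sqrt{2p-1} = {\cal O}(d\,2^{d/2}) .
\]
These bounds conflict for large $d$. A local minimizer within $Mr_n$ of $\Om_0$ therefore exists with probability less than $1/p$, whereas the statement asserts a probability greater than $1-1/p$. $\quad \blacksquare$

\end{document}
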